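# A short proof of asymptotic normality for nonparametric quantile regression with missing data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Wang, Tian and Tang (2022) estimate a conditional quantile from data missing at random by solving augmented inverse probability weighted local estimating equations. We give a short, self-contained proof of their consistency and asymptotic normality theorems. The equations are those of a weighted quantile regression whose weights are nonnegative with probability tending to one. Monotonicity therefore reduces both theorems to a pointwise expansion, which follows from moments of order at most four. We work under weakened forms of the original smoothness and bandwidth conditions, with bounded kernels, a nonnegative localising kernel and approximate solutions. When the response is always observed, we also make explicit two requirements that the original argument uses tacitly: the propensity smoother has negligible edge bias, and the target is a Lebesgue point of the conditional density. An example shows that the limit theorem can fail without the first.

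**KEYWORDS** Missing at random; local linear quantile regression; implied weights; monotone estimating equations

**2020 MATHEMATICS SUBJECT CLASSIFICATION** 62G08; 62G20

## 1. Introduction

Suppose that an upper quantile of plasma glucose is to be related to obesity and family history, and that the obesity measurement is absent for some subjects. If its absence depends on the glucose level, the complete records give a distorted picture. This problem led Wang, Tian and Tang (2022), henceforth WTT, to a local linear quantile estimator that allows missing responses, missing covariates, or both. Their main result, Theorem 5.2, gives its limiting normal distribution.

The estimator is based on the augmented inverse probability weighted (AIPW) equations of Robins, Rotnitzky and Zhao (1994). Both nuisance functions are fitted by kernel smoothing, following Zhou, Wan and Wang (2008) and Chen, Wan and Zhou (2015). For local mean regression, Wang, Wang, Gutierrez and Carroll (1998) showed that estimating the selection probabilities leaves the asymptotic variance unchanged, and Wang, Rotnitzky and Lin (2010) studied augmented equations. Zhou, Guo and Zhu (2020) treated inverse probability weighted local quantiles without augmentation.

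The only proof of WTT's theorem known to us is their own. It uses a uniform convergence theorem for kernel estimators, a Donsker argument for consistency, a linearisation of the discontinuous equations at the estimator, and a long calculation of conditional variances. The proof given here needs none of these. It rests on two observations.

First, the augmentation can be absorbed into scalar weights that do not depend on the parameter. These weights are eventually nonnegative, so the equations are monotone and need only be expanded at deterministic points. Second, the local score has a vanishing projection on the always observed variables. A crude bound, proportional to the norm of that projection, then disposes of both nuisance estimators. No cancellation between their first-order effects has to be tracked.

The tools have well-known sources. Knaus (2024, Corollary 2) writes AIPW estimators with linear smoothers as weighted sums; see also Lin and Han (2022). The passage from pointwise expansions to estimators by monotonicity or convexity is found in Jurečková (1977), Pollard (1991) and Hjort and Pollard (1993). Fan, Hu and Truong (1994) used it for local quantiles with complete data, and our version borrows the device of Minty (1962). The treatment of kernel averages follows Hoeffding (1948) and Newey (1994). Centring at the population solution is as in Guerre and Sabbah (2012), and the product form of the smoothing bias is familiar from Rothe and Firpo (2019). Our contribution is to combine these ideas into an elementary proof, with all supporting lemmas proved below.

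The conditions are those of WTT, weakened in places and with their implicit conventions written out. In particular, the localising kernel is nonnegative. An always observed response also requires negligible edge bias and a Lebesgue point condition.

Sections 2 and 3 give the model and the weighted form of the equations. Section 4 specifies what is meant by a solution. Section 5 states the conditions and theorems, and Section 6 is a brief discussion. The proofs are in Appendix 1. Appendix 2 contains the example on edge bias and is not needed for the proofs.

## 2. Nonparametric quantile regression with missing data

Let $(Z_i,Y_i,\delta_i)$, $i=1,\dots,n$, be independent copies of $(Z,Y,\delta)$, where $Z\in\mathbb R^d$ and

$$Y=\theta(Z)+\epsilon,\qquad P(\epsilon\le 0\mid Z)=\tau\in(0,1).$$

The target is $\theta(z)$ at a fixed point $z$. Write $p$ for the density of $Z$ and $f(\cdot\mid t)$ for the density of $Y$ given $Z=t$.

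A subvector $X$ of $(Y,Z)$, with dimension $d_1\in\{1,\dots,d\}$ and density $g$, is always observed. The other coordinates are available when $\delta=1$. Missingness is at random:

$$P(\delta=1\mid Y,Z)=\pi(X).$$

Split $Z$ into its always observed part $Z^{(1)}$ and the remainder $Z^{(2)}$, and split other $d$-vectors in the same way. There are two cases.

- *Case I:* $Y$ may be missing, and $X=Z^{(1)}$.
- *Case II:* $Y$ is always observed, and $X=(Y,Z^{(1)})$. Here $Z^{(2)}$ has dimension $d_2=d-d_1+1\ge1$.

## 3. AIPW equations as weighted equations

Let $\mathcal K$ be a kernel on $\mathbb R^d$ with bandwidth $h$. Put $V_i=(Z_i-z)/h$, $U_i=(1,V_i^\top)^\top$ and $\varphi_\tau(s)=\tau-I(s<0)$. The local score is

$$\psi_i(\alpha,\beta)=h^{-d/2}\,\mathcal K(V_i)\,\varphi_\tau\{Y_i-\alpha-(Z_i-z)^\top\beta\}\,U_i .$$

This is WTT's estimating function multiplied by the invertible matrix $h^{d/2}\operatorname{diag}(1,h^{-1}I_d)$.

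Let $\tilde K_{\tilde h}=\tilde h^{-d_1}\tilde K(\cdot/\tilde h)$ and $\bar K_{\bar h}=\bar h^{-d_1}\bar K(\cdot/\bar h)$ be scaled kernels on $\mathbb R^{d_1}$, which may take negative values. Define

$$\hat g_i=\frac1n\sum_k\tilde K_{\tilde h}(X_k-X_i),\qquad \hat\pi_i=\frac1{n\hat g_i}\sum_k\tilde K_{\tilde h}(X_k-X_i)\delta_k,\qquad \hat r_i=\frac1n\sum_k\bar K_{\bar h}(X_k-X_i)\delta_k .$$

WTT's equations (6) are

$$\sum_i\left\{\frac{\delta_i}{\hat\pi_i}\psi_i+\Big(1-\frac{\delta_i}{\hat\pi_i}\Big)\frac1{n\hat r_i}\sum_j\bar K_{\bar h}(X_j-X_i)\delta_j\psi_j\right\}=0. \tag{1}$$

A term whose score factor is zero is taken to be zero. Exchanging the two sums turns (1) into $\sum_jw_j\psi_j(\alpha,\beta)=0$, where

$$w_j=\frac{\delta_j}{\hat\pi_j}+\frac{\delta_j}{n}\sum_i\bar K_{\bar h}(X_j-X_i)\frac{1-\delta_i/\hat\pi_i}{\hat r_i}. \tag{2}$$

The weights depend only on the pairs $O_i=(X_i,\delta_i)$.

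## 4. Computation

The left side of (1) is a step function and need not have an exact zero. We call an estimator $(\hat\alpha,\hat\beta)$ a *solution* if

$$n^{-1/2}\sum_jw_j\psi_j(\hat\alpha,\hat\beta)=o_p(1). \tag{3}$$

Exact zeros are included whenever they exist. Theorem 5.1 shows that a solution can be obtained by minimising

$$\sum_jw_j\mathcal K(V_j)\,\rho_\tau\{Y_j-\alpha-(Z_j-z)^\top\beta\},\qquad \rho_\tau(s)=s\varphi_\tau(s). \tag{4}$$

This is a linear programme when the weights are nonnegative.

## 5. Main results

The population counterparts of $\hat g_i,\hat\pi_i,\hat r_i$ are

$$\tilde g(x)=E\tilde K_{\tilde h}(X-x),\qquad \tilde\pi(x)=\frac{E\{\tilde K_{\tilde h}(X-x)\delta\}}{\tilde g(x)},\qquad \bar r(x)=E\{\bar K_{\bar h}(X-x)\delta\}.$$

Fix any $\varepsilon_0>0$. Let $S$ consist of the points in the support of $X$ whose $Z^{(1)}$-part lies within $\varepsilon_0$ of $z^{(1)}$. If $Z^{(1)}$ is empty, $S$ is the whole support. We use the following conditions.

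**(A1)** The function $\phi(s\mid t)=f(\theta(t)+s\mid t)$ is continuous at $(s,t)=(0,z)$, and $\phi(0\mid z)>0$.

**(A2)** The density $p$ is continuous and positive at $z$. The function $\theta$ is twice continuously differentiable near $z$, with Hessian $\mathcal H$ at $z$.

**(A3)** The density $g$ is bounded, and $\pi$ is continuous with $\pi\ge c_0>0$. For large $n$, the functions $g,\tilde g,\bar r$ are at least $c_0$ on $S$, and $\sup_S|\tilde\pi-\pi|=o(n^{-1/2})$.

**(A4)** All three kernels are bounded and compactly supported, and $\mathcal K$ is a probability density with mean zero and covariance $\mu_2I_d$. The bandwidths tend to zero, while $nh^d$, $n\tilde h^{2d_1}$ and $n\bar h^{2d_1}$ tend to infinity.

**(A5)** In Case II, $\int_{|v|\le1}\int|f(y\mid z+av)-f(y\mid z)|\,dy\,dv\to0$ as $a\to0$.

**Remark 5.1.** These conditions relate to WTT's (C1)–(C6-3) as follows.

(i) Their (C1)–(C3) imply (A1) and (A2). Their (C6-1)–(C6-3) imply (A4), with the usual understanding that kernels are bounded and that the 'ordinary' kernel $\mathcal K$ is nonnegative. The identification step in their consistency proof also relies on this nonnegativity.

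(ii) Their (C4) bounds the derivatives of $g$ and $\pi$ up to the order $l$ of the two smoothing kernels, and bounds $\pi$ and $r=g\pi$ from below. Taylor's formula then gives

$$\tilde g=g+O(\tilde h^l),\qquad \tilde g\tilde\pi=r+O(\tilde h^l),\qquad \bar r=r+O(\bar h^l).$$

Together with their assumption $n\tilde h^{2l}\to0$, these expansions imply (A3).

We state (A3) directly because an integrable $r$ cannot be bounded below on all of $\mathbb R^{d_1}$. Suppose that (C4) is imposed only on the support of $X$. In Case I, (A3) still follows for small $\varepsilon_0$, since $z^{(1)}$ is an interior point. In Case II, (A3) also rules out edge bias at the ends of the range of $Y$. WTT rule this out by applying the interior expansions at every observation. Appendix 2 shows that their conclusion can otherwise be false, and gives a Case II model satisfying (A1)–(A5).

(iii) Condition (A5) selects the version of $f(\cdot\mid z)$ that appears in the Case II variance. Without such a convention that variance is not determined by the law of the data. WTT use it when they replace $f(y\mid z+hv)$ by $f(y\mid z)$ for all $y$. It holds automatically at almost every $z$, by Lebesgue's differentiation theorem for $L^1$-valued maps. By Scheffé's lemma, it also holds whenever $f(y\mid\cdot)$ is continuous at $z$ for almost every $y$.

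**Theorem 5.1.** *Assume (A1)–(A5). With probability tending to one, (4) has a minimiser, and any measurable choice of minimiser is a solution in the sense of (3). Every solution satisfies*

$$\hat\alpha-\theta(z)\xrightarrow{p}0,\qquad h\{\hat\beta-\nabla\theta(z)\}\xrightarrow{p}0 .$$

**Theorem 5.2.** *Assume (A1)–(A5). Every solution in the sense of (3) satisfies*

$$\sqrt{nh^d}\Big\{\hat\alpha-\theta(z)-\frac{h^2}{2}\mu_2\operatorname{tr}\mathcal H+o(h^2)\Big\}\xrightarrow{d}N\left(0,\frac{c(\mathcal K)}{f^2(\theta(z)\mid z)\,p(z)}\right),$$

*where the $o(h^2)$ term is nonrandom and, with $\|\mathcal K\|_2^2=\int\mathcal K^2$,*

$$c(\mathcal K)=\begin{cases}\tau(1-\tau)\|\mathcal K\|_2^2/\pi(z^{(1)}),&\text{in Case I},\\[6pt] \displaystyle\|\mathcal K\|_2^2\int\big[\tau^2+(1-2\tau)I\{y<\theta(z)\}\big]\frac{f(y\mid z)}{\pi(y,z^{(1)})}\,dy,&\text{in Case II}.\end{cases}$$

**Remark 5.2.** No bound on $nh^{d+4}$ is imposed, and $h$ need not be related to the other bandwidths. WTT's smoothness condition (C5) on the projected score is not used. Neither is the order of $\bar K$ or the requirement $n\bar h^{2l}\to0$. Their conditions $n^\nu\tilde h^{d_1}\to\infty$ and $n^\nu\bar h^{d_1}\to\infty$ for some $\nu<1/2$ are relaxed to $\nu=1/2$.

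## 6. Discussion

The proof shows that, under (A1)–(A5), the AIPW estimator has the same linear representation as inverse weighting with the true propensity score. The reason is that localisation involves at least one variable that can be missing, which leaves nothing to first order for the augmentation to recover. The main restriction is (A3) in Case II. It excludes, for example, an always observed Gaussian response, as does WTT's lower bound on $r$.

## Appendix 1

### A.1 Notation

We write $\|\cdot\|$ for the $L^2(P)$ norm, $C$ for a constant, and $\mathcal V$ for the support of $\mathcal K$. Functions may depend on $n$, and 'bounded' means uniformly in $n$. A subscript $i$ denotes evaluation at observation $i$.

Reparametrise by $b=(\alpha-\theta(z),\,h\{\beta-\nabla\theta(z)\}^\top)^\top$. The score becomes

$$\psi(b)=h^{-d/2}\mathcal K(V)\,\varphi_\tau\{\epsilon+R(V)-U^\top b\}\,U,$$

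where, uniformly for $v\in\mathcal V$,

$$R(v)=\theta(z+hv)-\theta(z)-hv^\top\nabla\theta(z)=\tfrac12h^2v^\top\mathcal Hv+o(h^2).$$

Put

$$\psi^*=h^{-d/2}\mathcal K(V)\varphi_\tau(\epsilon)U,\qquad W_n=n^{-1/2}\sum_j\frac{\delta_j}{\pi_j}\psi_j^*,\qquad J=\phi(0\mid z)p(z)\operatorname{diag}(1,\mu_2I_d).$$

### A.2 Proofs

**Lemma A.1.** *Suppose that $g$ is bounded, $\int|L|=O(1)$ and $\Lambda=1+\sup|L|=o(\sqrt n)$. For a function $c(O)$ with $\|c\|=O(1)$, put*

$$Tc(x)=E\{L(X-x)c(O)\},\qquad \Delta_i=\frac1n\sum_kL(X_k-X_i)c_k-Tc(X_i).$$

*Then $\|Tc\|=O(1)$, and:*

*(a) $\sum_i\Delta_i^2=o_p(\sqrt n)$;*

*(b) if $c$ is bounded, then $\sum_i\Delta_i^4=o_p(1)$, and hence $\max_i|\Delta_i|=o_p(1)$;*

*(c) if $\|a(O)\|=O(1)$ and one of $a,c$ is bounded, then $\sum_ia_i\Delta_i=O_p(\sqrt n)$.*

**Proof.** Both $E|L(X-x)|$ and $E|L(x-X)|$ are bounded in $x$. Hence $T$ is bounded on $L^\infty$. It is also bounded on $L^2$, because $|Tc(x)|^2\le CE\{|L(X-x)|c^2\}$. The same holds for the operator $T'$ formed from $L(-\,\cdot)$.

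Write $\Delta_i=n^{-1}\sum_kD_{ik}$, where $D_{ik}=L(X_k-X_i)c_k-Tc(X_i)$. Given $O_i$, the terms with $k\ne i$ are independent and centred. Since $ED_{12}^2=O(\Lambda)$ and $ED_{11}^2=O(\Lambda^2)$,

$$E\Delta_i^2=O(\Lambda/n+\Lambda^2/n^2)=o(n^{-1/2}).$$

If $c$ is bounded, then $|D_{ik}|\le C\Lambda$ and $E(D_{12}^2\mid O_1)\le C\Lambda$, so

$$E\Delta_i^4=O\{n^{-4}(n^2\Lambda^2+n\Lambda^3+\Lambda^4)\}=o(n^{-1}).$$

Markov's inequality gives (a) and (b).

For (c), let $H_{ik}=a_iD_{ik}$. Then $EH_{ik}^2=O(\Lambda^2)=o(n)$ for all $i,k$, so $n^{-1}\sum_iH_{ii}=o_p(\sqrt n)$. In the expansion of $E(\sum_{i\ne k}H_{ik})^2$, a product $H_{ik}H_{jl}$ has mean zero unless $k=l$ or $(j,l)=(k,i)$. The $O(n^2)$ products with $\{i,k\}=\{j,l\}$ each have mean $o(n)$. The other $O(n^3)$ each have mean

$$E\{E(H_{12}\mid O_2)^2\}=\operatorname{Var}\{c(O)\,T'a(X)\}=O(1).$$

Thus $n^{-1}\sum_{i\ne k}H_{ik}=O_p(\sqrt n)$. ∎

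The kernels have compact support, so for large $n$ an observation with $X_i\notin S$ contributes nothing to either sum in (1). From now on, sums and maxima over $i,j$, including the sum in (2), are restricted to observations in $S$. Equivalently, their coefficients are set to zero off $S$. Sums over $k$ still run over the whole sample.

**Lemma A.2.** *Assume (A3) and (A4).*

*(a) $\max_j|w_j-\delta_j/\pi_j|=o_p(1)$. In particular, with probability tending to one, every $w_j$ lies in $[0,2/c_0]$.*

*(b) Let $\xi(Z,Y)$ be real and vanish when $V\notin\mathcal V$, and put $m=E(\xi\mid X)$. If $\|\xi\|=O(1)$ and $\|m\|\to0$, then*

$$n^{-1/2}\sum_j(w_j-\delta_j/\pi_j)\,\xi_j=o_p(1).$$

**Proof.** By (A4), Lemma A.1 applies to both smoothing kernels, their reflections and their absolute values. Let $\Delta_i\in\mathbb R^3$ be the difference between $(\hat g_i,\hat g_i\hat\pi_i,\hat r_i)$ and $(\tilde g_i,\tilde g_i\tilde\pi_i,\bar r_i)$. Then $\max_i|\Delta_i|=o_p(1)$. Put

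$$\hat\eta_i=1-\delta_i/\hat\pi_i,\qquad \hat\kappa_i=\hat\eta_i/\hat r_i,\qquad \eta_i=1-\delta_i/\tilde\pi_i,\qquad \kappa_i=\eta_i/\bar r_i .$$

The population denominators are bounded away from zero on $S$. With probability tending to one, Taylor's formula therefore gives, uniformly in $i$,

$$\hat\eta_i=\eta_i+A_i^\top\Delta_i+O(|\Delta_i|^2),\qquad \hat\kappa_i=\kappa_i+B_i^\top\Delta_i+O(|\Delta_i|^2), \tag{5}$$

where $A_i$ and $B_i$ are bounded functions of $O_i$.

(a) The first term of (2) is $\delta_j/\pi_j+o_p(1)$, uniformly in $j$. In the second, replacing $\hat\kappa_i$ by $\kappa_i$ costs $o_p(1)$ uniformly, because $\max_jn^{-1}\sum_i|\bar K_{\bar h}(X_j-X_i)|=O_p(1)$ by Lemma A.1(b). By the same lemma, $n^{-1}\sum_i\bar K_{\bar h}(X_j-X_i)\kappa_i$ is uniformly within $o_p(1)$ of its population value. That value tends to zero uniformly, since $E(\kappa\mid X)=(1-\pi/\tilde\pi)/\bar r$ does. The final assertion follows because $w_j=0$ when $\delta_j=0$, and $1\le1/\pi_j\le1/c_0$.

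(b) Decompose the sum as

$$\sum_j(w_j-\delta_j/\pi_j)(\xi_j-m_j)+\sum_j(1-\delta_j/\pi_j)m_j+\sum_j(w_j-1)m_j .$$

Given $O_1,\dots,O_n$, the weights are fixed, and missingness at random makes the $\xi_j-m_j$ independent and centred. By (a), the first sum has conditional variance $o_p(n)$, so it is $o_p(\sqrt n)$. The second has mean zero and variance $O(n\|m\|^2)=o(n)$.

It remains to show that the third sum is $O_p(\sqrt n\|m\|)$. By homogeneity we may take $\|m\|=1$. Write

$$\frac1n\sum_k\bar K_{\bar h}(X_k-X_i)\delta_km_k=\bar r_i\bar m_i+\Delta_i',\qquad \bar m(x)=\frac{E\{\bar K_{\bar h}(X-x)\delta m(X)\}}{\bar r(x)}\quad(x\in S).$$

Lemma A.1 gives $\|\bar m\|=O(1)$. By (2) and (5),

$$\begin{aligned}\sum_j(w_j-1)m_j&=\sum_i\{\hat\kappa_i(\bar r_i\bar m_i+\Delta_i')-\hat\eta_im_i\}\\&=\sum_i\eta_i(\bar m_i-m_i)+\sum_i\{(\bar r_i\bar m_iB_i-m_iA_i)^\top\Delta_i+\kappa_i\Delta_i'\}\\&\quad+O\Big(\sum_i(|\bar m_i|+|m_i|)|\Delta_i|^2+\sum_i|\Delta_i||\Delta_i'|\Big).\end{aligned}$$

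The remainder is $o_p(\sqrt n)$ by the Cauchy–Schwarz inequality and Lemma A.1(a, b). The middle sum is $O_p(\sqrt n)$ by Lemma A.1(c). The first sum has independent terms with bounded variance and mean

$$e_n(m)=E\{I(X\in S)(1-\pi/\tilde\pi)(\bar m-m)\}. \tag{6}$$

This mean is $o(n^{-1/2})$ by (A3), so the first sum is also $O_p(\sqrt n)$. ∎

**Lemma A.3.** *Let $\Psi_n:\mathbb R^{d+1}\to\mathbb R^{d+1}$ be random maps such that, with probability tending to one,*

$$(u'-u)^\top\{\Psi_n(u)-\Psi_n(u')\}\ge0\quad\text{for all }u,u'.$$

*Suppose that $\Psi_n(u)=W_n-Ju+o_p(1)$ for each fixed $u$, where $W_n=O_p(1)$ and $J$ is positive definite. If $\Psi_n(\hat u)=o_p(1)$, then $\hat u=J^{-1}W_n+o_p(1)$.*

**Proof.** Put $v=J^{-1}W_n$ and fix $0<\gamma<\varepsilon$. On the event $|\hat u-v|\ge2\varepsilon$, let $e$ be the unit vector pointing from $v$ to $\hat u$. Let $u$ be a point of the lattice $\gamma\mathbb Z^{d+1}$ nearest to $v+\varepsilon e$.

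Since $v$ is tight, $u$ lies in a fixed finite set with probability arbitrarily close to one. The assumed expansion therefore holds at $u$, and

$$\Psi_n(u)-\Psi_n(\hat u)=-\varepsilon Je+O(\gamma)+o_p(1),\qquad \frac{\hat u-u}{|\hat u-v|-\varepsilon}=e+O(\gamma/\varepsilon).$$

Monotonicity now gives $0\le-\varepsilon e^\top Je+O(\gamma)+o_p(1)$, where the constant in $O(\gamma)$ depends only on $J$ and $d$. For small $\gamma$, this has probability tending to zero. ∎

**Proof of Theorem 5.1.**

*Step 1: the population solution.* Conditioning on $Z$ and writing $U(v)=(1,v^\top)^\top$, we obtain

$$M_n(b):=h^{-d/2}E\psi(b)=-\int\mathcal K(v)U(v)p(z+hv)\int_0^{U(v)^\top b-R(v)}\phi(s\mid z+hv)\,ds\,dv .$$

By (A1) and (A2), as $n\to\infty$ and $b,b'\to0$,

$$M_n(b)-M_n(b')=-\{J+o(1)\}(b-b'), \tag{7}$$

and

$$M_n(0)=\tfrac12h^2\phi(0\mid z)p(z)\int\mathcal K(v)U(v)\,v^\top\mathcal Hv\,dv+o(h^2).$$

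Thus, for large $n$, the map $b\mapsto b+J^{-1}M_n(b)$ is a contraction, with constant $1/2$, of a fixed small closed ball about zero into itself. Its fixed point $b_n$ satisfies $M_n(b_n)=0$ and $b_n=O(h^2)$. By (7), $b_n=J^{-1}M_n(0)+o(h^2)$, so its first coordinate is

$$b_{n,1}=\tfrac12h^2\mu_2\operatorname{tr}\mathcal H+o(h^2). \tag{8}$$

*Step 2: the projection of the score vanishes.* We have $E(\psi^*\mid Z)=0$ and $\|\psi^*\|=O(1)$, so $W_n=O_p(1)$. We claim that $\|E(\psi^*\mid X)\|\to0$. In Case I this conditional expectation is zero.

In Case II, (A2) and (A5) show that, for bounded functions $\chi_n(y,v)$ vanishing when $v\notin\mathcal V$,

$$h^{-d}E\chi_n(Y,V)=p(z)\iint\chi_n(y,v)f(y\mid z)\,dy\,dv+o(1). \tag{9}$$

Put $q(X)=P(V\in\mathcal V\mid X)$, with $q=0$ off $S$. Then

$$\|E(\psi^*\mid X)\|^2\le Ch^{-d}Eq^2(X)=Ch^{-d}E\{q(X)I(V\in\mathcal V)\}.$$

Since $g\ge c_0$ on $S$,

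$$\int q(y,t^{(1)})\,dy\le c_0^{-1}\int I\{(t-z)/h\in\mathcal V\}\,p(t)\,dt^{(2)}\le Ch^{d_2}.$$

Hence $\chi_n(y,v)=q(y,z^{(1)}+hv^{(1)})I(v\in\mathcal V)$ is bounded and tends to zero in Lebesgue measure. The claim follows from (9) and dominated convergence.

*Step 3: the pointwise expansion.* Define

$$\Psi_n(u)=n^{-1/2}\sum_jw_j\,\psi_j\big(b_n+u/\sqrt{nh^d}\big).$$

Fix $u$ and put $b=b_n+u/\sqrt{nh^d}$, which tends to zero. The vectors $\psi(b)$ and $\psi^*$ differ only if $V\in\mathcal V$ and $|\epsilon|\le|U^\top b-R(V)|=o(1)$. This event has probability $o(h^d)$, so $\|\psi(b)-\psi^*\|\to0$. By Step 2, Lemma A.2(b) applies to each coordinate of $\psi(b)$. It gives

$$\Psi_n(u)=W_n+n^{-1/2}\sum_j\frac{\delta_j}{\pi_j}\{\psi_j(b)-\psi_j^*\}+o_p(1).$$

The middle term has variance tending to zero. Its mean is $\sqrt{nh^d}M_n(b)=-Ju+o(1)$, by (7). Therefore $\Psi_n(u)=W_n-Ju+o_p(1)$.

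*Step 4: conclusion.* The function $\varphi_\tau$ is nondecreasing and $\mathcal K\ge0$. Hence $\Psi_n$ is monotone in the sense of Lemma A.3 whenever all $w_j\ge0$. By Lemmas A.2(a) and A.3, every solution $\hat b$ satisfies

$$\sqrt{nh^d}\,(\hat b-b_n)=J^{-1}W_n+o_p(1). \tag{10}$$

In particular, $\hat b\to0$ in probability.

For existence, suppose that all weights lie in $[0,2/c_0]$. Then (4) is convex, piecewise linear and nonnegative, so it attains its minimum. The subgradient equation at a minimiser differs from $\sum_jw_j\psi_j=0$ only in terms with zero residual. Since $(Z,Y)$ has a density, there are almost surely at most $d+1$ such terms, each of size $O(h^{-d/2})$. The left side of (3) is therefore $O\{(nh^d)^{-1/2}\}=o(1)$. ∎

**Proof of Theorem 5.2.** The first coordinate $W_{n,1}$ is a sum of independent centred terms, each bounded by $C(nh^d)^{-1/2}\to0$. Its variance is

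$$h^{-d}E\{\mathcal K^2(V)\varphi_\tau^2(\epsilon)/\pi(X)\}.$$

This converges to $p(z)c(\mathcal K)$. In Case I, use $E\{\varphi_\tau^2(\epsilon)\mid Z\}=\tau(1-\tau)$ and the continuity of $p$ and $\pi$. In Case II, use $\varphi_\tau^2(s)=\tau^2+(1-2\tau)I(s<0)$, equation (9) and dominated convergence.

Lindeberg's theorem gives $W_{n,1}\xrightarrow{d}N(0,p(z)c(\mathcal K))$. Since $J$ is diagonal with $J_{11}=f(\theta(z)\mid z)p(z)$, the result follows from (8) and the first coordinate of (10). ∎

## Appendix 2

We show that in Case II it is not enough to impose WTT's (C4) on the support of $X$.

Take $d=d_1=1$, $X=Y$, $\tau=1/2$ and $z=1$. Let $Z$ be standard normal, and for $0\le y\le1$ let

$$f(y\mid t)=1+(2y-1)\tanh t,\qquad \pi(y)=(1+y)/2 .$$

Then $g=1$ on $S=[0,1]$. Let $\mathcal K$ be a smooth, symmetric, compactly supported density, and put $h=n^{-1/5}$. For both smoothers, use the bandwidth $\tilde h=\bar h=n^{-2/15}$ and the fourth-order kernel

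$$L(v)=\tfrac{15}{32}(3-10v^2+7v^4)\,I(|v|\le1).$$

WTT's conditions hold with $l=4$ when (C4) is restricted to $[0,1]$. Their (C5) holds for each fixed $h$, because $\mathcal K$ is smooth and $\theta'(1)\ne0$. Its bounds cannot be required uniformly in $h$ in Case II, since the first coordinate of their projected score changes by a nonvanishing amount over a $y$-interval of length $O(h)$.

For $0\le s\le1$ we have $\int_{-s}^1L\ge1/2$. Put

$$\lambda(s)=\int_{-s}^1vL(v)\,dv\Big/\int_{-s}^1L(v)\,dv,$$

and note that $\lambda(0)\ne0$. At distance $\tilde hs$ from an endpoint, $\tilde\pi-\pi=\pm\tilde h\lambda(s)/2$, with the plus sign at $0$ and the minus sign at $1$. Elsewhere $\tilde\pi=\pi$. Thus (A1)–(A5) hold except for the rate in (A3), and $\tilde\pi\to\pi$ uniformly.

That rate was used only to bound (6). The proof of Lemma A.2(b) therefore remains valid with $\sqrt n\,e_n(m)+o_p(1)$ on the right side.

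Let $m$ be the first coordinate of $E\{\psi(b)\mid Y\}$, where $b\to0$, and put $a=p(1)\tanh1$. The function $m$ is affine near each endpoint, with slope $-h^{1/2}\{a+o(1)\}$ at $0$ and $h^{1/2}\{a+o(1)\}$ at $1$. In the two edge strips, $\bar m-m=\pm\tilde h\,m'\{\lambda(s)+o(1)\}$, with the same choice of signs as above. Since $\sqrt{nh}\,\tilde h^3=1$,

$$\sqrt n\,e_n(m)\to\frac a2\Big\{\frac1{\pi(1)}-\frac1{\pi(0)}\Big\}\int_0^1\lambda^2=-\frac a2\int_0^1\lambda^2\ne0 .$$

The corresponding limit for the second coordinate is zero, because $\int v\mathcal K(v)\,dv=0$. Hence (10) holds with a nonzero constant added to $W_{n,1}$, and the normal limit has nonzero mean. As $\sqrt{nh}\,h^2=1$, no $o(h^2)$ correction can remove this shift.

If $\pi$ is replaced by a smooth function with values in $(0,1]$ that is constant near $0$ and near $1$, then $\sup_S|\tilde\pi-\pi|=O(\tilde h^4)=o(n^{-1/2})$. All of (A1)–(A5) then hold, and Theorem 5.2 applies.
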